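# Implicit variables in optimization: an elementary proof of the comparison theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint that asks for the existence of an auxiliary variable can be kept implicit, or the variable can be added to the optimization problem. Using calculus theorems from variational analysis, Mehlitz compared the two resulting problems with respect to minimizers, three kinds of stationary points, and two constraint qualifications. We prove this comparison directly from the definitions, under the same assumptions. One distance-preserving substitution replaces the separate compactness arguments, and one quadratic minimization problem replaces the subdifferential calculus. We also close a gap in the original proof and correct an accompanying optimality condition.

**MSC:** 49J53, 90C30, 90C46

## 1 Introduction

Many constraints require the existence of a quantity on which the objective does not depend. For instance, $z\in\mathbb R^n$ has at most $q$ nonzero entries exactly when some $\lambda\in[0,1]^n$ satisfies $\sum_i\lambda_i\ge n-q$ and $z_i\lambda_i=0$ for all $i$, see [7]. Such a $\lambda$ is called an *implicit variable*. A general model is

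$$\min_z\{f(z)\mid z\in M\cap\operatorname{dom}K\},\tag{P}$$

where $f\colon\mathbb R^n\to\mathbb R$ is continuously differentiable, $M\subset\mathbb R^n$ is closed, and $K\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph. Making $\lambda$ explicit leads to

$$\min_{z,\lambda}\{f(z)\mid z\in M,\ (z,\lambda)\in\operatorname{gph}K\}.\tag{Q}$$

The main result of Mehlitz [14] is a comparison of these problems, spread over Theorems 4.1, 4.2, 4.8, 4.12, 4.15 and Propositions 4.19, 4.21 of that paper. At a feasible point $\bar z$ where $K$ is inner semicompact, it says the following.

1. The point $\bar z$ is a local minimizer of (P) if and only if $(\bar z,\bar\lambda)$ is one of (Q) for every $\bar\lambda\in K(\bar z)$.
2. B- and S-stationarity pass from (P) to (Q) for every $\bar\lambda$, and M-stationarity does so for some $\bar\lambda$. The first two implications can be reversed under a calmness assumption, together with uniqueness of $\bar\lambda$ in the case of S-stationarity.
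3. The associated constraint qualifications pass from (Q) to (P), the one for S-stationarity again under calmness and uniqueness.

Results of this kind were obtained for bilevel and equilibrium problems in [1, 8] and for a general model in [4]. Related questions for smooth parametrizations are studied in [11]. The proof in [14] imports a local closedness lemma [3], a calculus for domains of mappings [5], and three intersection rules, and it adds two arguments by contradiction.

Our aim is a shorter proof that imports none of these results. It rests on two observations. First, inner semicompactness provides a bounded map $s$ with

$$\operatorname{dist}\big((z,s(z)),\operatorname{gph}K\big)=\operatorname{dist}(z,\operatorname{dom}K)$$

for all $z$ near $\bar z$, feasible or not. Every part of the comparison that depends on inner semicompactness follows by substituting $\lambda=s(z)$. Second, the intersection rule for limiting normals, which is the deepest result used in [14], follows from Fermat's rule for a quadratic function and one estimate.

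We also prove the necessary optimality conditions that accompany the comparison in [14], with one exception. The assertions of [14, Remark 4.9, Theorem 4.10(b)–(d)] are false as stated, and we give a counterexample and a corrected version. The comparison itself is not affected.

Section 2 fixes the notation and proves four lemmas. Section 3 derives the comparison and relates the argument to earlier proofs. Section 4 concludes.

## 2 Notation and preliminaries

### 2.1 Basic notation

All spaces carry the Euclidean norm, and $\mathbb B$ is the closed unit ball. We write $d_\Omega$ for the distance function of a set $\Omega$ and $\Omega^\circ:=\{v\mid v^\top w\le0\ \forall w\in\Omega\}$ for its polar. Throughout,

$$D:=\operatorname{dom}K,\quad G:=\operatorname{gph}K,\quad \widetilde M:=M\times\mathbb R^m,\quad Z:=M\cap D,\quad \widetilde Z:=\widetilde M\cap G.$$

The projection $\pi(z,\lambda):=z$ satisfies $\pi(G)=D$ and $\pi(\widetilde Z)=Z$.

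### 2.2 Variational analysis

Let $x\in\Omega$. The tangent cone $T_\Omega(x)$ consists of all $w$ for which there are $t_k\downarrow0$ and $w_k\to w$ with $x+t_kw_k\in\Omega$. The regular normal cone is

$$\widehat N_\Omega(x):=\{v\mid v^\top(y-x)\le o(\|y-x\|)\text{ for }y\in\Omega\}=T_\Omega(x)^\circ,$$

see [15, Proposition 6.5] for the equality. The limiting normal cone $N_\Omega(x)$ consists of all limits of vectors $v_k\in\widehat N_\Omega(x_k)$ with $\Omega\ni x_k\to x$. The regular subdifferential $\widehat\partial\varphi(x)$ of a function $\varphi$ consists of all $v$ with $v^\top(y-x)\le\varphi(y)-\varphi(x)+o(\|y-x\|)$. A first-order expansion gives *Fermat's rule*: if a differentiable function $g$ has a local minimum over $\Omega$ at $x$, then $-\nabla g(x)\in\widehat N_\Omega(x)$.

For sets $\Omega_1,\Omega_2$, a point $\bar x\in\Omega:=\Omega_1\cap\Omega_2$, and some $\kappa>0$, we consider *subtransversality*,

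$$d_\Omega(x)\le\kappa\big(d_{\Omega_1}(x)+d_{\Omega_2}(x)\big)\quad\text{for all }x\text{ near }\bar x,\tag{ST}$$

and the *metric inclusion*

$$\widehat\partial d_\Omega(\bar x)\subset\kappa\big(\widehat\partial d_{\Omega_1}(\bar x)+\widehat\partial d_{\Omega_2}(\bar x)\big).\tag{MI}$$

Two properties of $K$ at $\bar z\in D$ are needed, both understood relative to $D$.

- $K$ is *inner semicompact* if for each sequence $D\ni z_k\to\bar z$ one can choose $\lambda_k\in K(z_k)$ such that $\{\lambda_k\}$ has a bounded subsequence.
- $K$ is *fuzzily inner calm\** if for each unit vector $w\in T_D(\bar z)$ there are $c>0$, $\bar\lambda\in\mathbb R^m$, $t_k\downarrow0$, $w_k\to w$, and $\lambda_k\in K(\bar z+t_kw_k)$ with $\|\lambda_k-\bar\lambda\|\le c\,t_k\|w_k\|$.

### 2.3 Preliminary results

We begin with the substitution.

**Lemma 2.1.** *Let $K$ be inner semicompact at $\bar z\in D$. Then $D$ is locally closed at $\bar z$, and there is a bounded map $s$ on a neighborhood of $\bar z$ with the following properties.*

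*(a) $d_G(z,s(z))=d_D(z)$. In particular, $s(z)\in K(z)$ if $z\in D$.*

*(b) If an open neighborhood $W_{\bar\lambda}$ of $(\bar z,\bar\lambda)$ is given for each $\bar\lambda\in K(\bar z)$, then a finite union of these sets contains $(z,s(z))$ for all $z$ near $\bar z$.*

*Proof.* There is $r\in\mathbb N$ such that $K(z)$ meets $r\mathbb B$ for all $z\in D\cap U$, where $U:=\bar z+r^{-1}\mathbb B$. Otherwise, counterexamples for $r=1,2,\dots$ would form a sequence violating inner semicompactness. Hence $D\cap U=\pi\big(G\cap(U\times r\mathbb B)\big)$ is compact.

If $\|z-\bar z\|\le1/(2r)$, then $z$ is closer to $\bar z$ than to any point outside $U$. So $z$ has a nearest point $p$ in $D$, and $p\in U$. Choose $s(z)\in K(p)\cap r\mathbb B$. Then

$$d_D(z)\le d_G(z,s(z))\le\|z-p\|=d_D(z),$$

which is (a). By (a), all cluster points of $(z,s(z))$ as $z\to\bar z$ lie in the compact set $\{\bar z\}\times(K(\bar z)\cap r\mathbb B)$. Any finite subcover of this set therefore satisfies (b). ∎

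The next two lemmas are known, see [5, Theorem 3.1] and [15, Example 8.53]. We include their short proofs.

**Lemma 2.2.** *(a) If $(z,\lambda)\in\Omega\subset\mathbb R^n\times\mathbb R^m$, then $\pi T_\Omega(z,\lambda)\subset T_{\pi(\Omega)}(z)$, and $\zeta\in\widehat N_{\pi(\Omega)}(z)$ implies $(\zeta,0)\in\widehat N_\Omega(z,\lambda)$.*

*(b) If $K$ is fuzzily inner calm\* at $\bar z$, then $T_D(\bar z)=\bigcup_{\bar\lambda\in K(\bar z)}\pi T_G(\bar z,\bar\lambda)$. If also $K(\bar z)=\{\bar\lambda\}$, then $(\zeta,0)\in\widehat N_G(\bar z,\bar\lambda)$ implies $\zeta\in\widehat N_D(\bar z)$.*

*Proof.* For the inclusion in (a), apply $\pi$ to a sequence that defines a tangent. For the equality in (b), take a unit vector $w\in T_D(\bar z)$ and the data from the definition of calmness. Closedness of $G$ gives $\bar\lambda\in K(\bar z)$, and any cluster point $\mu$ of the bounded sequence $(\lambda_k-\bar\lambda)/t_k$ satisfies $(w,\mu)\in T_G(\bar z,\bar\lambda)$. The claims on normals follow by taking polars, because $(\zeta,0)\in\widehat N_\Omega(z,\lambda)$ means $\zeta\in(\pi T_\Omega(z,\lambda))^\circ$. ∎

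**Lemma 2.3.** *If $\Omega$ is locally closed at $x\in\Omega$, then $\widehat\partial d_\Omega(x)=\widehat N_\Omega(x)\cap\mathbb B$.*

*Proof.* For "$\subset$", test the subgradient inequality for $v$ with $y\in\Omega$ and with $y=x+tv$, $t\downarrow0$. For "$\supset$", let $v\in\widehat N_\Omega(x)\cap\mathbb B$, let $y$ be near $x$, and let $p\in\Omega$ be nearest to $y$. Then $\|p-x\|\le2\|y-x\|$, so

$$v^\top(y-x)\le\|y-p\|+v^\top(p-x)\le d_\Omega(y)+o(\|y-x\|).\qquad∎$$

The last lemma is the intersection rule for limiting normals, see [9, 10]. It is needed only for the necessary optimality conditions, not for the comparison.

**Lemma 2.4.** *Let $\Omega_1,\Omega_2$ be locally closed at $\bar x\in\Omega:=\Omega_1\cap\Omega_2$, and let (ST) hold. Then $N_\Omega(\bar x)\subset N_{\Omega_1}(\bar x)+N_{\Omega_2}(\bar x)$.*

*Proof.* Intersecting with a small closed ball around $\bar x$, we may assume that $\Omega_1$ and $\Omega_2$ are compact. Let $v\in N_\Omega(\bar x)$, scaled so that $\|v\|<1$. Take $\Omega\ni x_k\to\bar x$ and $v_k\to v$ with $v_k\in\widehat N_\Omega(x_k)\cap\mathbb B$. Lemma 2.3 provides $t_k\in(0,1/k)$ such that

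$$v_k^\top(y-x_k)\le d_\Omega(y)+t_k/k\quad\text{whenever }\|y-x_k\|\le2t_k.\tag{2.1}$$

Let $(a_k,b_k)$ minimize

$$\|a-x_k-t_kv_k\|^2+k\|a-b\|^2\quad\text{over }(a,b)\in\Omega_1\times\Omega_2,$$

and set $w_k:=(a_k-x_k)/t_k$ and $\eta_k:=k(a_k-b_k)/t_k$. Fermat's rule, applied in $a$ and in $b$, gives

$$v_k-w_k-\eta_k\in\widehat N_{\Omega_1}(a_k),\qquad\eta_k\in\widehat N_{\Omega_2}(b_k).\tag{2.2}$$

Comparing the minimal value with the value at $(x_k,x_k)$ gives

$$k\|w_k\|^2+\|\eta_k\|^2\le2k\,v_k^\top w_k.$$

In particular, $\|w_k\|\le2$, so $a_k\to\bar x$. For large $k$, (ST) yields $d_\Omega(a_k)\le\kappa\|a_k-b_k\|=\kappa t_k\|\eta_k\|/k$. Inserting $y=a_k$ in (2.1), we obtain

$$k\|w_k\|^2+\|\eta_k\|^2\le2\kappa\|\eta_k\|+2.$$

Thus $\{\eta_k\}$ is bounded, $w_k\to0$, and $b_k\to\bar x$. By (2.2), any cluster point $\eta$ of $\{\eta_k\}$ satisfies $v-\eta\in N_{\Omega_1}(\bar x)$ and $\eta\in N_{\Omega_2}(\bar x)$. ∎

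## 3 Analysis of the model problem

Fix $\bar z\in Z$. Theorems 3.1, 3.3, and 3.4 below are the precise forms of the three statements in the introduction.

### 3.1 Relations of minimizers

**Theorem 3.1.** *(a) If $\bar z$ is a global (local) minimizer of (P), then $(\bar z,\bar\lambda)$ is a global (local) minimizer of (Q) for every $\bar\lambda\in K(\bar z)$.*

*(b) If $(\bar z,\bar\lambda)$ is a global minimizer of (Q) for some $\bar\lambda$, then $\bar z$ is a global minimizer of (P).*

*(c) If $(\bar z,\bar\lambda)$ is a local minimizer of (Q) for every $\bar\lambda\in K(\bar z)$, and $K$ is inner semicompact at $\bar z$, then $\bar z$ is a local minimizer of (P).*

*Proof.* Parts (a) and (b) hold because $\pi$ is continuous and maps $\widetilde Z$ onto $Z$. For (c), choose $W_{\bar\lambda}$ such that $f(z)\ge f(\bar z)$ for $(z,\lambda)\in W_{\bar\lambda}\cap\widetilde Z$. By Lemma 2.1, $(z,s(z))$ lies in one of these sets for every $z\in Z$ near $\bar z$. ∎

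### 3.2 Relations of stationary points

From now on we assume, as in [14, Assumption 4.6], that $K$ is inner semicompact at $\bar z$. Both problems then ask to minimize a smooth function over the intersection of two locally closed sets, so one definition serves for both.

**Definition 3.2.** Let $g$ be differentiable, and let $\Omega_1,\Omega_2$ be locally closed at $\bar x\in\Omega:=\Omega_1\cap\Omega_2$. With all cones taken at $\bar x$, the point $\bar x$ is stationary in the indicated sense if $-\nabla g(\bar x)$ belongs to the indicated set.

| abstractly B | abstractly M | B | S | M |
|---|---|---|---|---|
| $\widehat N_\Omega$ | $N_\Omega$ | $(T_{\Omega_1}\cap T_{\Omega_2})^\circ$ | $\widehat N_{\Omega_1}+\widehat N_{\Omega_2}$ | $N_{\Omega_1}+N_{\Omega_2}$ |

A stationarity property, or one of the conditions (ST) and (MI), is said to hold

- *implicitly* if it holds for $(g,\Omega_1,\Omega_2,\bar x)=(f,M,D,\bar z)$;
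- *explicitly with respect to $\bar\lambda\in K(\bar z)$* if it holds for $(f\circ\pi,\widetilde M,G,(\bar z,\bar\lambda))$;
- *explicitly* if the latter is true for every $\bar\lambda\in K(\bar z)$, with $\kappa$ allowed to depend on $\bar\lambda$.

The tangent cone to $\widetilde M$ is $T_M\times\mathbb R^m$, and its normal cones are $\widehat N_M\times\{0\}$ and $N_M\times\{0\}$. Hence explicit B-, S-, and M-stationarity with respect to $\bar\lambda$ read

$$-\nabla f(\bar z)\in\big(T_M(\bar z)\cap\pi T_G(\bar z,\bar\lambda)\big)^\circ,\tag{3.1}$$

$$-\nabla f(\bar z)\in\widehat N_M(\bar z)+\{\zeta\mid(\zeta,0)\in\widehat N_G(\bar z,\bar\lambda)\},\tag{3.2}$$

$$-\nabla f(\bar z)\in N_M(\bar z)+\{\zeta\mid(\zeta,0)\in N_G(\bar z,\bar\lambda)\}.\tag{3.3}$$

The three sets built from $G$ are, by definition, $\operatorname{dom}DK(\bar z,\bar\lambda)$, $\widehat D^*K(\bar z,\bar\lambda)(0)$, and $D^*K(\bar z,\bar\lambda)(0)$. So these are the notions of [14].

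In that paper, (ST) is phrased as metric subregularity of $z\mapsto(z,z)-M\times D$ and of $(z,\lambda)\mapsto(z,z,\lambda)-M\times G$. These mappings have zero sets $Z$ and $\widetilde Z$ and residuals $(d_M^2+d_D^2)^{1/2}$ and $(d_{\widetilde M}^2+d_G^2)^{1/2}$. The two formulations therefore differ only in the value of $\kappa$.

**Theorem 3.3.** *(a) Implicit B-stationarity implies explicit B-stationarity. The converse holds if $K$ is fuzzily inner calm\* at $\bar z$.*

*(b) Implicit S-stationarity implies explicit S-stationarity. The converse holds if $K$ is fuzzily inner calm\* at $\bar z$ and $K(\bar z)$ is a singleton.*

*(c) Implicit M-stationarity implies explicit M-stationarity with respect to some $\bar\lambda\in K(\bar z)$.*

*Proof.* For (a) and (b), insert Lemma 2.2 into (3.1) and (3.2). Its first part gives the implications, and its second part gives the converses.

For (c), let $\zeta\in N_D(\bar z)$ be the limit of $\zeta_k\in\widehat N_D(z_k)$, where $D\ni z_k\to\bar z$. Then $(\zeta_k,0)\in\widehat N_G(z_k,s(z_k))$ by Lemma 2.2(a). Any cluster point $\bar\lambda$ of the bounded sequence $s(z_k)$ belongs to $K(\bar z)$ and satisfies $(\zeta,0)\in N_G(\bar z,\bar\lambda)$. This gives (3.3). ∎

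The constraint qualifications pass in the opposite direction.

**Theorem 3.4.** *(a) If (ST) holds explicitly, then it holds implicitly.*

*(b) Let $K$ be fuzzily inner calm\* at $\bar z$, and let $K(\bar z)=\{\bar\lambda\}$. If (MI) holds explicitly, then it holds implicitly with the same $\kappa$.*

*Proof.* (a) Let (ST) hold on $W_{\bar\lambda}$ with constant $\kappa_{\bar\lambda}$. Let $\kappa$ be the largest constant among the finitely many neighborhoods selected by Lemma 2.1(b). For $z$ near $\bar z$,

$$d_Z(z)\le d_{\widetilde Z}(z,s(z))\le\kappa\big(d_M(z)+d_G(z,s(z))\big)=\kappa\big(d_M(z)+d_D(z)\big).$$

(b) We read (MI) through Lemma 2.3. If $\zeta\in\widehat N_Z(\bar z)\cap\mathbb B$, then $(\zeta,0)\in\widehat N_{\widetilde Z}(\bar z,\bar\lambda)\cap\mathbb B$ by Lemma 2.2(a). Hence $(\zeta,0)=\kappa\big((\xi,0)+(\chi,\mu)\big)$ with $\xi\in\widehat N_M(\bar z)\cap\mathbb B$ and $(\chi,\mu)\in\widehat N_G(\bar z,\bar\lambda)\cap\mathbb B$. This forces $\mu=0$, so $\chi\in\widehat N_D(\bar z)\cap\mathbb B$ by Lemma 2.2(b). ∎

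This completes the comparison. It remains to relate the notions within each problem, which we do for (P) and (Q) at once. Call a set $\Omega$ *derivable* at $x$ if $d_\Omega(x+tw)=o(t)$ as $t\downarrow0$ for every $w\in T_\Omega(x)$. Finite unions of closed convex sets have this property.

**Theorem 3.5.** *In the setting of Definition 3.2, the following hold.*

*(a) Local minimizers are abstractly B-stationary, and abstractly B-stationary points are abstractly M-stationary.*

*(b) S-stationary points are B- and M-stationary, and B-stationary points are abstractly B-stationary.*

*(c) Under (MI), abstractly B-stationary points are S-stationary.*

*(d) Under (ST), abstractly M-stationary points are M-stationary.*

*(e) Under (ST), abstractly B-stationary points are B-stationary, provided that $\Omega_1$ or $\Omega_2$ is derivable at $\bar x$.*

*Proof.* Parts (a) and (b) follow from Fermat's rule, the inclusion $\widehat N\subset N$, and

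$$\widehat N_{\Omega_1}+\widehat N_{\Omega_2}\subset(T_{\Omega_1}\cap T_{\Omega_2})^\circ\subset T_\Omega^\circ=\widehat N_\Omega.$$

For (c), scale $-\nabla g(\bar x)$ into $\mathbb B$ and apply (MI) with Lemma 2.3. Part (d) is Lemma 2.4.

For (e), let $w\in T_{\Omega_1}\cap T_{\Omega_2}$. By derivability of one of the sets, there is a single sequence $t_k\downarrow0$ with $d_{\Omega_i}(\bar x+t_kw)=o(t_k)$ for both $i$. Then (ST) gives $d_\Omega(\bar x+t_kw)=o(t_k)$, that is, $w\in T_\Omega$. ∎

The tangent argument in (e) is that of [6, Proposition 4.1]. Derivability is not assumed in [14, Remark 4.9, Theorem 4.10(b)–(d)], but it cannot simply be dropped.

**Example 3.6.** Let $n=m=1$ and

$$f(z):=-z,\qquad M:=\{0\}\cup\{4^{-k}\mid k\in\mathbb N\},\qquad D:=2M,\qquad G:=D\times\{0\}.$$

Then $K$ is inner semicompact, and $\bar z=0$ is the only feasible point of (P). For $a\in M$ and $b\in D$ we have $a\le2|a-b|$, and so $|z|\le|z-a|+a\le3|z-a|+2|z-b|$. It follows that

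$$d_Z(z)\le3d_M(z)+2d_D(z),\qquad d_{\widetilde Z}(z,\lambda)\le|z|+|\lambda|\le3d_M(z)+3d_G(z,\lambda).$$

Thus (ST) holds implicitly and explicitly. However, $T_M(0)=T_D(0)=\pi T_G(0,0)=\mathbb R_+$ and $f'(0)=-1$. The minimizer $\bar z$ is therefore neither implicitly nor explicitly B-stationary. The example also refutes the equality for tangent cones in [14, Lemma 2.2(a)].

### 3.3 A short summary

The table locates the results of [14, Sections 4.1, 4.2] in the present text.

| Statement in [14] | Here |
|---|---|
| Theorems 4.1, 4.2, Corollary 4.5 | Theorem 3.1 |
| Theorems 4.8, 4.12, 4.15 | Definition 3.2, Theorems 3.3 and 3.5(b), (d) |
| Propositions 4.19, 4.21 | Theorem 3.4 |
| Theorems 4.10(a), 4.13, 4.16, 4.17 | Theorem 3.5(a)–(d) |
| Remark 4.9, Theorem 4.10(b)–(d) | refuted in Example 3.6, corrected in Theorem 3.5(e) |

### 3.4 Comparison with earlier proofs

**The substitution.** Inner semicompactness enters the earlier proof through four separate sequential arguments. They concern local closedness [3, Lemma 2.1], limiting normals [5, Theorem 3.1], local minimizers [14, Theorem 4.2], and subregularity [14, Proposition 4.19]. Lemma 2.1 makes the compactness argument once, after which each application is a substitution. Its ingredients have precursors: a uniform bound is implicit in the proof in [3], and nearest points are lifted along a sequence in the proof of [14, Proposition 4.19].

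**Limiting normals.** The short proof of the intersection rule in [9, Theorem 8.1] invokes the exact sum rule for limiting subdifferentials. The route in [13, Section 5] uses a fuzzy intersection rule and a diagonal argument. Our proof of Lemma 2.4 needs neither rule and passes to the limit only once. Quadratic penalization is classical, see [12] and the proof of [15, Theorem 6.14], and it is a familiar idea that an error bound controls the penalty multipliers. The saving here comes from the scale $t_k$, which lets one inequality both bound $\eta_k$ and force $w_k\to0$.

**Regular normals.** The proof of [14, Proposition 4.21] introduces an auxiliary mapping and uses [14, Lemma 2.2(b)]. That lemma asserts that (MI) holds for some $\kappa$ if and only if $\widehat N_\Omega=\widehat N_{\Omega_1}+\widehat N_{\Omega_2}$. Our proof of Theorem 3.4(b) avoids both and preserves $\kappa$. It also closes a gap, because the equality does not imply (MI). The underlying phenomenon for convex cones is due to Bauschke, Borwein, and Tseng [2]. Here is a short instance.

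**Example 3.7.** Consider the line $L:=\{(0,0,0)\}\times\mathbb R$ and the closed convex cone

$$C:=\big\{x\in\mathbb R^4\ \big|\ x_1,x_3,x_4\ge0,\ |x_2|\le x_1^{1/4}x_3^{3/4},\ |x_2|\le x_1^{1/2}x_4^{1/2}\big\}.$$

The sum $C+L=\{x\mid x_1,x_3\ge0,\ |x_2|\le x_1^{1/4}x_3^{3/4}\}$ is closed. For $\Omega_1:=C^\circ$ and $\Omega_2:=L^\circ$, the bipolar theorem therefore gives

$$\widehat N_{\Omega_1\cap\Omega_2}(0)=C+L=\widehat N_{\Omega_1}(0)+\widehat N_{\Omega_2}(0).$$

The vectors $(t^4,t,1,0)$ with $0<t\le1$ are bounded and lie in $C+L$. In any decomposition of such a vector, the summand from $C$ has fourth entry at least $t^{-2}$. By Lemma 2.3, (MI) fails for every $\kappa$.

## 4 Concluding remarks

The comparison of (P) and (Q) from [14] needs no calculus theorems. It follows from projecting tangents and substituting $\lambda=s(z)$. The associated optimality conditions need, in addition, only Fermat's rule for a quadratic function and, for B-stationarity, derivability of one constraint set. This last requirement is automatic for the cardinality constraint from the introduction, since there $D$ and $G$ are finite unions of convex polyhedra.
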